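# On the Propagation of Uncertainty in Generalized Gossip: A Per-Agent Second Moment Law, Sharp up to Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines, up to absolute constants, how strongly gradient noise can disturb each agent in generalized gossip, a form of decentralized stochastic gradient descent. The objectives are $L$-smooth and $\mu$-strongly convex in dimension at least two, the step size is at most $1/(2L)$, and self-weights are somewhat above one half. For every such fixed network and every assignment of noise levels, the worst-case steady-state root mean square deviation of agent $i$ from the noise-free run lies between $u_i/13$ and $4u_i$. Here $u$ solves the entrywise equation $u^2=(Ku)^2+v$, with $K$ and $v$ explicit. The upper bound extends to time-varying networks and step sizes, where it is matched up to the square root of a logarithm for the diffusion form of the update. A law of the same shape holds for nonsmooth objectives whose noise level equals their subgradient bound. As an application, nearly isolating a noisy agent in a large network can increase the worst-case error of the other agents by a factor of order $\sqrt{L/\mu}$ at small step sizes.**

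## 1. Introduction

In sensor networks, buildings and decentralized learning systems, some agents estimate their gradients far less accurately than others. Communication carries these errors through the network. A designer therefore needs to know how much error reaches a given agent, and how this depends on the interaction weights.

Jiang, Sarkar and Mukherjee [1] introduced the generalized gossip subgradient algorithm and analyzed its first moment. They observed numerically that almost isolating an uncertain agent protects the others. They left the second moment and the propagation of uncertainty as open problems. A sequel [2] gave second-order convergence results and error bounds under noise.

The wider literature offers three kinds of answer. Small-step expansions describe the steady state of a fixed network under additional regularity [3], [4]. Non-asymptotic analyses bound a network-wide error through the spectral gap [5], [6], [7]. Finer information comes from linear noise models [8], [9]. The closest work is that of Vogels, Hendrikx and Jaggi [8]. They use the variance of a damped linear gossip process, essentially the vector $v$ below, to bound a network-wide error from above. No earlier result known to the author gives matching bounds for each agent of an arbitrary network beyond quadratic objectives.

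Quadratic objectives turn out to be misleading. A general convex objective can convert fluctuations, which gossip averages away, into a systematic displacement, which it does not. Noise-induced bias on piecewise quadratics was used for lower bounds on local SGD in [10], [11], and the drift of a diffusing particle along a widening channel is classical [12]. The lower bounds below build on both ideas.

The contributions, under the assumptions of Section 2, are:

1. a nonlinear recursion that bounds the second moment of every agent (Theorem 1);
2. planar objectives that attain it for all agents at once, up to a constant on fixed networks (Theorem 2), and up to the square root of a logarithm for the diffusion form on time-varying networks (Theorem 3);
3. a matching pair of bounds for a nonsmooth class (Theorem 4);
4. consequences for topology, propagation range and the isolation of an uncertain agent.

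## 2. Background and Problem Setup

Consider $N$ agents that seek to minimize $\sum_{i=1}^N f^i(x)$ over $x\in\mathbb R^M$, where $M\ge2$ and agent $i$ knows only $f^i$.

### A. Preliminary Background

For vectors in $\mathbb R^N$, products, quotients, squares and square roots are entrywise. All vector and matrix inequalities are entrywise. Write $t_+=\max\{t,0\}$, $t_-=(-t)_+$ and $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\asymp$ means equality up to absolute constant factors.

*Assumption 1:* Each $f^i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu\le L$. Let $\kappa=L/\mu$.

*Assumption 2:* At time $k$, agent $j$ observes its gradient with an error $\xi^j(k)$. Conditionally on the past, these errors are independent across agents, have mean zero, and have second moments at most $\sigma_j^2$. Let $\Sigma=\operatorname{diag}(\sigma_j^2)$.

The objectives may differ arbitrarily between agents, and the noise distribution may depend on the state.

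### B. Generalized Gossip Algorithm

With uncertain gradients, the update of [1] is

$$x(k+1)=(1-\theta_k)\Pi(k)x(k)+\theta_k\big(x(k)-\nabla(k)-\xi(k)\big), \tag{1}$$

where $\Pi(k)$ is the interaction matrix and $\nabla^i(k)=\nabla f^i(x^i(k))$. It is a case of

$$x(k+1)=W(k)x(k)-\theta_kC(k)\big(\nabla(k)+\xi(k)\big). \tag{2}$$

Two forms are treated together. The *gossip form* has $C(k)=I$, and gives eqn. 1 when $W(k)=(1-\theta_k)\Pi(k)+\theta_kI$. The *diffusion form* has $C(k)=W(k)$, and includes local SGD.

*Assumption 3:* The matrices $W(k)$ are deterministic and row stochastic. The steps are deterministic and satisfy $0<\theta_k\le1/(2L)$. In the gossip form, $W_{ii}(k)\ge\frac12+\theta_k\mu$ for all $i$.

Neither symmetry nor connectivity is required. Define

$$A(k)=W(k)-\theta_k\mu C(k),\qquad b_k=\theta_k(L-\mu).$$

In both forms, $A(k)$ has row sums $1-\theta_k\mu$, and

$$A(k)\ge\tfrac12C(k),\qquad 0\le b_k\le\tfrac12. \tag{3}$$

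*Definition 1:* Let $\hat x(k)$ be the run of eqn. 2 without noise, from the same initial state, and let $e(k)=x(k)-\hat x(k)$. The *uncertainty* of agent $i$ is $\varepsilon_i(k)=|e^i(k)|_2$.

*Definition 2:* The *stationary case* is that of constant $W$ and $\theta$. In this case,

$$\mathcal E_i=\sup\ \limsup_{k\to\infty}\varepsilon_i(k),$$

where the supremum is over all initial states, objectives and noises allowed by Assumptions 1 and 2.

## 3. Second Moment Recursion for Generalized Gossip

Let $v(k)$ be the diagonal of the matrix given by $V(0)=0$ and

$$V(k+1)=(1-b_k)A(k)V(k)A(k)^T+\theta_k^2C(k)\Sigma C(k)^T. \tag{4}$$

For a sequence $y(k)\in\mathbb R^N$, define $(\mathcal Ky)(0)=0$ and

$$(\mathcal Ky)(k+1)=A(k)\big[(1-b_k)(\mathcal Ky)(k)+b_ky(k)\big]. \tag{5}$$

The operator $\mathcal K$ is linear, preserves order, and uses only earlier values of $y$. The *second moment recursion* is

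$$u(k)=\sqrt{(\mathcal Ku)(k)^2+v(k)}. \tag{6}$$

Put $m=\mathcal Ku$ and $\phi=u-m\ge0$. Then

$$v=\phi\,(u+m),\qquad m(k+1)=A(k)\big[m(k)+b_k\phi(k)\big]. \tag{7}$$

Informally, $v$ measures noise younger than about $1/b$ steps, which benefits from averaging. The term $m$ measures older noise that has become a displacement.

In the stationary case, $v(k)$ increases to a finite limit $v$, and $\mathcal K$ is replaced by the nonnegative matrix

$$K=bA\big(I-(1-b)A\big)^{-1}.$$

Its row sums equal a number $q$ that satisfies

$$\frac1\kappa\le1-q=\frac{\theta\mu}{\theta L-\theta\mu b}\le\frac2\kappa. \tag{8}$$

Hence $y\mapsto\sqrt{(Ky)^2+v}$ is a contraction in the maximum norm, and

$$u^2=(Ku)^2+v \tag{9}$$

has a unique nonnegative solution. With $m=Ku$ and $\phi=u-m$, eqn. 7 holds without time indices. Induction gives $m(k)\le m$ and $u(k)\le u$.

The quadratic case is recorded first for comparison.

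*Proposition 1:* Let Assumptions 1–3 hold with quadratic objectives. The largest possible value of $\varepsilon_i(k)^2$ is $v_i^0(k)$, the value given by eqn. 4 with every $b_k$ replaced by zero.

*Proof:* The error obeys a linear recursion with blocks $A_{ij}I-C_{ij}D_j$, where $D_j$ is symmetric with eigenvalues in $[0,b_k]$. By eqn. 3, each block has norm at most $A_{ij}$. The blocks of a product are therefore bounded in norm by the entries of the corresponding product of matrices $A(k)$. Contributions of different noise terms are orthogonal in mean square, which gives the bound. Equality holds for $f^i=\frac\mu2\|x\|^2$ and noise of full variance. ■

The next lemma is the only property of the objectives used in the upper bound.

*Lemma 1:* Under Assumptions 1–3,

$$e(k+1)=(1-b_k)A(k)e(k)+r(k)-\theta_kC(k)\xi(k), \tag{10}$$

where $r(k)$ is determined by the past and $|r^i(k)|_2\le b_k\big(A(k)\varepsilon(k)\big)_i$.

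*Proof:* Drop the time index and put $d^j=\theta\big(\nabla f^j(x^j)-\nabla f^j(\hat x^j)-\mu e^j\big)$. The function $\theta(f^j-\frac\mu2\|\cdot\|^2)$ is convex with $b$-Lipschitz gradient. Cocoercivity gives $\|d^j\|^2\le b\langle d^j,e^j\rangle$, that is,

$$\|\tfrac b2e^j-d^j\|\le\tfrac b2\|e^j\|.$$

The next error is $Ae-Cd-\theta C\xi$, so eqn. 10 holds with

$$r=b\big(A-\tfrac12C\big)e+C\big(\tfrac b2e-d\big).$$

Both $A-\frac12C$ and $C$ are nonnegative. The triangle inequality completes the proof. ■

The lower bounds use two coordinates $(s,z)$. Any further coordinates receive the term $\frac\mu2\|\cdot\|^2$ and no noise. Given slopes $\gamma_{jn}\in[0,1]$ and a probability vector $(\alpha_n)$, define the *wedge objective*

$$f^j(s,z)=\frac\mu2(s^2+z^2)+\frac{L-\mu}8\Big[z_-^2+\sum_n\alpha_n(z-\gamma_{jn}s)_+^2\Big]. \tag{11}$$

The bracket is convex with $6$-Lipschitz gradient, so Assumption 1 holds. Start every agent at the common minimizer $0$. Add independent $\mathcal N(0,\sigma_j^2)$ noise to the $z$-derivative only. Then $\hat x(k)=0$, so the uncertainty is also the root mean square distance to the optimum.

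*Lemma 2:* For this system, under Assumption 3, let $\bar s(k)=\sqrt{2\pi}\,\mathbb Es(k)$. Then $\bar s(k)\ge0$ and

$$\varepsilon(k)^2\ge\frac{\bar s(k)^2}{2\pi}+\frac{v(k)}2, \tag{12}$$

$$\bar s(k+1)\ge A(k)\bar s(k)+\frac{b_k}4C(k)F_k(\bar s(k)), \tag{13}$$

where $F_k(y)_j=\sum_n\alpha_n\gamma_{jn}\big(\sqrt{v_j(k)}-\gamma_{jn}y_j\big)_+$.

*Proof:* The first coordinate is updated by

$$s(k+1)=A(k)s(k)+\frac{b_k}4C(k)\Big(\sum_n\alpha_n\gamma_{jn}\big(z^j(k)-\gamma_{jn}s^j(k)\big)_+\Big)_{j}, \tag{14}$$

so $s(k)\ge0$. For $s\ge0$ one has $-z_-+\sum_n\alpha_n(z-\gamma_{jn}s)_+\le z$. Consequently,

$$z(k+1)\ge P(k)z(k)-\theta_kC(k)\xi(k),\qquad P(k)=A(k)-\tfrac{b_k}4C(k).$$

By eqn. 3, $P(k)\ge(1-b_k/2)A(k)\ge\sqrt{1-b_k}\,A(k)\ge0$.

Let $\zeta(0)=0$ and $\zeta(k+1)=P(k)\zeta(k)-\theta_kC(k)\xi(k)$. By induction, $z(k)\ge\zeta(k)$ on every sample path, and the covariance of the centered Gaussian vector $\zeta(k)$ is entrywise at least $V(k)$. Therefore

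$$\mathbb E\,z^j(k)_+\ge\sqrt{v_j(k)/2\pi},\qquad \mathbb E\,z^j(k)^2\ge v_j(k)/2.$$

The second inequality and Jensen's inequality give eqn. 12. Since $s^j\ge0$, also $\mathbb E(z^j-\gamma s^j)_+\ge(\mathbb Ez^j_+-\gamma\mathbb Es^j)_+$. Taking expectations in eqn. 14 gives eqn. 13. ■

## 4. Statistical Analysis of the Second Moment

The analysis begins with the upper bound.

*Theorem 1:* Under Assumptions 1–3, for every $k$,

$$\varepsilon(k)\le2\big(u(k)+m(k)\big)\le4u(k).$$

*Proof:* Put $U=2(u+m)$. Since $m-\mathcal Km=\mathcal K\phi$,

$$U-\mathcal KU=2(\phi+\mathcal K\phi). \tag{15}$$

The claim holds at time $0$. Suppose $\varepsilon(k)\le U(k)$ for all $k<T$, and fix an agent $i$.

For $0\le k\le T$, let $p_k$ be row $i$ of $A(T-1)\cdots A(k)$, and let $R_k=\prod_{l=k}^{T-1}(1-b_l)$. Empty products are identities. The numbers $R_k$ are positive and nondecreasing, with $R_{k+1}-R_k=b_kR_{k+1}$. Put

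$$\nu_k=\theta_k^2\sum_j\big(p_{k+1}C(k)\big)_j^2\sigma_j^2.$$

Unrolling eqns. 4 and 5 gives

$$v_i(T)=\sum_{k<T}R_{k+1}\nu_k,\qquad R_kp_k(\mathcal Ky)(k)=\sum_{l<k}b_lR_{l+1}p_ly(l). \tag{16}$$

Define $S_k=R_kp_ke(k)\in\mathbb R^M$, so that $S_0=0$ and $S_T=e^i(T)$. By Lemma 1,

$$S_{k+1}=S_k+R_{k+1}p_{k+1}\big(r(k)-\theta_kC(k)\xi(k)\big).$$

The noise $\xi(k)$ is orthogonal in mean square to everything determined by the past. Hence, for $k<T$,

$$|S_{k+1}|_2^2\le\big(|S_k|_2+b_kR_{k+1}p_kU(k)\big)^2+R_{k+1}^2\nu_k.$$

Let $c_k=R_kp_k(\mathcal KU)(k)$ and $D_k=(|S_k|_2-c_k)_+$. By eqn. 16, the right side is at most $(D_k+c_{k+1})^2+R_{k+1}^2\nu_k$. The triangle inequality in $\mathbb R^2$ and the concavity of the square root give, respectively,

$$D_{k+1}^2\le D_k^2+R_{k+1}^2\nu_k, \tag{17}$$

$$D_{k+1}\le D_k+\frac{R_{k+1}^2\nu_k}{2c_{k+1}}\quad\text{if }c_{k+1}>0. \tag{18}$$

For the rest of the proof, $u,m,v,\phi,\mathcal K\phi,\mathcal Km$ without arguments denote values at agent $i$ and time $T$. By eqn. 15, it suffices to prove $D_T\le2\phi+2\mathcal K\phi$.

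*Case 1: $u\ge\frac53m$.* Then $u+m\le4\phi$. Eqns. 17, 16 and 7 give $D_T\le\sqrt v\le2\phi$.

*Case 2: $u<\frac53m$.* Then $m>0$ and $v\le\frac83\phi m$. By eqn. 7, the numbers $h_k=p_km(k)$ are nondecreasing, with $h_0=0$ and $h_T=m$. Let $\tau<T$ be the last index with $h_\tau<m/2$.

Up to time $\tau$, eqn. 17 gives $D_\tau^2\le R_\tau v$. For $k\ge\tau$, the inequality $U\ge2u$ gives $c_{k+1}\ge2R_{k+1}h_{k+1}\ge R_{k+1}m$. Applying eqn. 18 from $\tau$ onward,

$$D_T\le\sqrt{R_\tau v}+\frac v{2m}. \tag{19}$$

It remains to bound $R_\tau$. By eqn. 16,

$$\mathcal Km=\sum_{k<T}(R_{k+1}-R_k)h_k\le\frac m2R_{\tau+1}+m(1-R_{\tau+1}).$$

Thus $\mathcal K\phi=m-\mathcal Km\ge R_\tau m/2$. Substituting into eqn. 19 and using the arithmetic-geometric mean inequality,

$$D_T\le\sqrt{\tfrac{16}3\,\phi\,\mathcal K\phi}+\tfrac43\phi\le\big(\tfrac23\phi+2\mathcal K\phi\big)+\tfrac43\phi.$$

This is the required bound. ■

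The next theorem shows that only a constant has been lost, whatever the network and the agent.

*Theorem 2:* In the stationary case, under Assumption 3, let $u$ solve eqn. 9. Then

$$\frac{u_i}{13}\le\mathcal E_i\le4u_i,\qquad i=1,\dots,N. \tag{20}$$

One choice of wedge objectives, with Gaussian noise, gives the lower bound for all agents simultaneously.

*Proof:* The upper bound follows from Theorem 1 and $u(k)\le u$.

For the lower bound, give agent $j$ the single slope $\gamma_j=\sqrt{v_j}/(u_j+m_j)\le1$, with $\gamma_j=0$ if $u_j=0$. By eqn. 7,

$$\gamma\sqrt v=\gamma^2(u+m)=\phi.$$

Let $B=A-\frac b4C\operatorname{diag}(\gamma^2)$. Then $0\le B\le A$, so $(I-B)^{-1}$ exists and is nonnegative. Dropping the positive part in eqn. 13 gives

$$\bar s(k+1)\ge B\bar s(k)+\tfrac b4C\big(\gamma\sqrt{v(k)}\big).$$

Since $v(k)\to v$,

$$\liminf_k\bar s(k)\ge\tfrac b4(I-B)^{-1}C\phi. \tag{21}$$

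Put $y=b(I-A)^{-1}C\phi$. Eqn. 7 gives $m=b(I-A)^{-1}A\phi$. Hence $y=m+b\phi$ in the gossip form, and $y=m/(1-\theta\mu)$ in the diffusion form. In both forms $m\le y\le u+m$, so $\gamma^2y\le\phi$. It follows that

$$(I-B)y=bC\phi+\tfrac b4C(\gamma^2y)\le\tfrac{5b}4C\phi.$$

The right side of eqn. 21 is therefore at least $y/5\ge m/5$. By eqn. 12,

$$\liminf_k\varepsilon(k)^2\ge\frac{m^2}{50\pi}+\frac v2\ge\frac{u^2}{169}.\qquad\blacksquare$$

The slopes above are tuned to the network. In the diffusion form, a mixture of slopes works for all networks and step schedules at once.

*Theorem 3:* For each integer $J\ge1$ there is one wedge objective, depending only on $\mu$, $L$ and $J$, with the following property. Let all agents use it in the diffusion form, with the initial state and noise of Lemma 2. For all $\sigma_j$, and all $W(k)$ and $\theta_k$ satisfying Assumption 3,

$$\varepsilon(k)\ge\frac{u(k)}{41\sqrt J}\qquad\text{whenever }\sum_{l<k}b_l\le4^J.$$

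*Proof:* Take slopes $2^{-n}$ for $n=0,\dots,J$, with $\alpha_0=\frac12$ and $\alpha_n=\frac1{2J}$ for $n\ge1$. Put $c=1/(16\sqrt J)$ and $\eta=4^{-J}/80$. The main step is the inequality

$$\tfrac14F_k\big(c\,m(k)\big)\ge c\big(\phi(k)-\eta\,m(k)\big). \tag{22}$$

Fix a time and an agent with $u>0$, since eqn. 22 is trivial otherwise. Let $\gamma=\sqrt v/(u+m)\le1$, so that $\phi=\gamma\sqrt v$ and $\gamma m\le\sqrt v/2$. There are three cases.

- If $\gamma\ge c$, the term $n=0$ gives $F\ge\sqrt v/4\ge4c\phi$.
- If $c2^{-J}\le\gamma<c$, choose $n\in\{1,\dots,J\}$ with $\gamma/(2c)\le2^{-n}\le\gamma/c$. That term gives $F\ge\phi/(8Jc)=32c\phi$.
- If $\gamma<c2^{-J}$, then $\phi=\gamma^2(2m+\phi)$ implies $\phi\le3\gamma^2m\le\eta m$.

This proves eqn. 22.

Let $\beta_k=\prod_{l<k}(1-\eta b_l)$. Suppose $\bar s(k)\ge c\beta_km(k)$, which holds at $k=0$. The map $y\mapsto y+\frac{b_k}4F_k(y)$ is nondecreasing, while $F_k$ is nonnegative and nonincreasing. Also $C(k)\ge A(k)$ in the diffusion form. Eqns. 13, 22 and 7 give

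$$\bar s(k+1)\ge\beta_kA(k)\Big[c\,m(k)+\tfrac{b_k}4F_k\big(c\,m(k)\big)\Big]\ge c\beta_{k+1}m(k+1).$$

If $\sum_{l<k}b_l\le4^J$, then $\beta_k\ge79/80$. Eqn. 12 finishes the proof, because $16\sqrt{2\pi}\cdot\frac{80}{79}<41$. ■

Next, smoothness is replaced by bounded subgradients, as in [1]. A quadratic term is kept so that the uncertainty stays bounded.

*Theorem 4:* Consider the stationary gossip form with $\theta,\mu>0$ and $W_{ii}\ge\frac12+\theta\mu$. Let $f^j=\frac\mu2\|x\|^2+\psi^j$, where $\psi^j$ is convex with subgradients of norm at most $G_j$, chosen by a fixed measurable rule. Let Assumption 2 hold with $\sigma_j=G_j$. Define $\mathcal E_i$ as in Definition 2 over this class. Then $u_i/4\le\mathcal E_i\le4u_i$, where $u$ is the unique nonnegative solution of

$$u^2=(Au)^2+\theta^2G^2. \tag{23}$$

*Proof:* Existence and uniqueness follow by contraction. Put $\phi=u-Au\ge0$, so that $\theta^2G^2=\phi(u+Au)\le2u\phi$.

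Let $d^j$ be the difference between the subgradients of $\psi^j$ in the two runs. Then $\langle d^j,e^j\rangle\ge0$ and $\|d^j\|\le2G_j$. Hence

$$\varepsilon_j(k+1)\le\sum_{l\ne j}A_{jl}\varepsilon_l(k)+\sqrt{A_{jj}^2\varepsilon_j(k)^2+5\theta^2G_j^2}.$$

Suppose $\varepsilon(k)\le4u$. Since $A_{jj}\ge\frac12$, the square root is at most $4A_{jj}u_j+\frac52\phi_j$. Thus $\varepsilon(k+1)\le4Au+\frac52\phi\le4u$, which proves the upper bound by induction.

For the lower bound, take

$$\psi^j(s,z)=\tfrac{G_j}2\big(|z|-\gamma_js\big)_+,\qquad \gamma_j=\frac{\theta G_j}{(u+Au)_j}\le1,$$

with $\gamma_j=0$ if $G_j=0$. Select the subgradient zero where $|z|\le\gamma_js$. Start at the origin, so that $\hat x(k)=0$, and add independent symmetric noise $\pm G_j$ in the $z$-coordinate. Then

$$s(k+1)=As(k)+\tfrac12\phi\,\chi(k),$$

where $\chi_j(k)$ indicates the event $|z^j(k)|>\gamma_js^j(k)$. By induction $0\le s(k)\le u/2$, so $\gamma_js^j(k)\le\theta G_j/2$.

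For $k\ge1$, at least one of the two values of the latest noise gives $|z^j(k)|\ge\theta G_j$. Thus $\mathbb E\chi_j(k)\ge\frac12$ if $G_j>0$, while $\phi_j=0$ if $G_j=0$. Therefore $\liminf_k\mathbb Es(k)\ge\frac14(I-A)^{-1}\phi=u/4$. ■

If all $G_j$ equal $G$, eqn. 23 gives $\mathcal E_i^2\asymp\theta G^2/\mu$ for every admissible $W$. No interaction matrix then improves the order of the worst case.

Two consequences of Theorem 2 follow.

*Corollary 1:* In the setting of Theorem 2, let $W$ be doubly stochastic. Then

$$\frac1{16N}\sum_i\mathcal E_i^2\le\frac\kappa N\sum_iv_i\le676\max_i\mathcal E_i^2. \tag{24}$$

In the gossip form, suppose also that $W$ is symmetric with eigenvalues $\lambda_n$, and that all $\sigma_j=\sigma$. Then the middle term is $\asymp\Lambda(L)$, where

$$\Lambda(h)=\frac{\theta\sigma^2}{\mu}\cdot\frac1N\sum_{n=1}^N\frac{\theta h}{\theta h+1-\lambda_n}.$$

If in addition the weighted network is vertex-transitive, then $\mathcal E_i^2\asymp\Lambda(L)$ for every agent. The worst case over quadratic objectives is then $\asymp\Lambda(\mu)$.

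*Proof:* The row and column sums of $K$ equal $q$. Hence $\sum u_i^2\le q^2\sum u_i^2+\sum v_i$ and $\sum\phi_i=(1-q)\sum u_i$. The latter identity and eqn. 7 give $\sum v_i\le2(1-q)N\max u_i^2$. Eqns. 8 and 20 now give eqn. 24.

In the symmetric gossip form, the eigenvalues $a_n=\lambda_n-\theta\mu$ of $A$ lie in $[0,1)$ by Gershgorin's theorem. Therefore

$$\sum_iv_i=\sum_n\frac{\theta^2\sigma^2}{1-(1-b)a_n^2}\asymp\sum_n\frac{\theta^2\sigma^2}{\theta L+1-\lambda_n}.$$

Transitivity makes all $\mathcal E_i$ equal. The quadratic case is the same computation with $b=0$, by Proposition 1. ■

On transitive networks, an effective number of neighbors in the spirit of [8] therefore determines the worst case in both directions. It must be measured over $1/(\theta L)$ steps, whereas quadratics would suggest $1/(\theta\mu)$.

*Corollary 2:* In the setting of Theorem 2, consider the gossip form. Let $H_{ij}$ be the probability that the killed random walk with transition matrix $A$, started at $i$, visits $j$. Then

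$$\mathcal E_i\ge\tfrac1{13}\theta^2(L-\mu)\sigma_jH_{ij}.$$

*Proof:* The vector $y=m+b\phi$ satisfies $bu\le y\le u$ and $y\ge m=Ay$. Stopping the walk at $j$ gives $y_i\ge H_{ij}y_j$. Finally, $u_j\ge\sqrt{v_j}\ge\theta\sigma_j$. ■

**Remark 4.1** *Consider one noisy agent on a three-dimensional grid with uniform weights, and let first $N\to\infty$ and then $\mu\to0$. By standard random walk estimates, the quadratic uncertainty of Proposition 1 decays like $R^{-2}$ with the distance $R$, while $H_{ij}$ decays like $R^{-1}$. Nonquadratic objectives thus change the exponent of propagation.*

**Remark 4.2** *Smaller self-weights can be allowed in the gossip form. Suppose $A_{ii}\ge\omega$ with $0<\omega\le\frac12$, and $\theta(L-\mu)\le\omega$. Redefine $b=\theta(L-\mu)/(2\omega)$. The proofs of Theorems 1 and 2 then apply, with the constant $13$ replaced by $13/(2\omega)$.*

## 5. Example: Isolating an Uncertain Zone

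The building experiment in [1] weakens the links of one uncertain zone. This section evaluates that remedy in the worst case, for set points with at least two components.

Use the stationary gossip form. Zone $0$ has noise level $\sigma$, and zones $1,\dots,n$ have no noise. Let

$$W_{00}=1-w,\qquad W_{0i}=W_{i0}=w/n.$$

The remaining weights are arbitrary, subject to double stochasticity and Assumption 3. Write $a=\theta\mu$.

*Proposition 2:* Let $L\ge2\mu$ and $a\le w\le\frac14$. For all sufficiently large $n$ and every $i\ge1$,

$$\mathcal E_0\asymp\frac{\theta\sigma}{\sqrt w},\qquad \mathcal E_i\asymp\frac\sigma n\sqrt{\frac\theta\mu}\;\Gamma(w),\qquad\Gamma(w)=\frac{w+b\sqrt{w/a}}{w+b}.$$

*Proof:* Note that $a\le b$ and $a\le\frac14$. Put $\rho=1-b$, $\alpha=1-a-w$ and $\nu=\theta^2\sigma^2$.

The matrix $A$ preserves vectors that are constant on zones $1,\dots,n$, so $v$ and $u$ have this form. In the coordinates $(y_0,ny_1)$ it acts as

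$$\begin{pmatrix}\alpha&w/n\\ w&1-a-w/n\end{pmatrix}.$$

The column sums are $1-a$. Eqn. 9 is therefore a contraction in the $\ell_1$ norm uniformly in $n$, and its solution converges as $n\to\infty$. Let $u_0,m_0,v_0$ now denote limits, and let $\tilde u,\tilde m,\tilde v$ be the limits of $nu_1,nm_1,n^2v_1$. Then

$$v_0=\frac\nu{1-\rho\alpha^2}\asymp\frac\nu{b+w},$$

$$\tilde v=\nu\sum_{t\ge0}\rho^t\big((1-a)^t-\alpha^t\big)^2\asymp\frac\nu b\Big(\frac w{b+w}\Big)^2.$$

The second estimate uses $(1-a)^t-\alpha^t\asymp(1-a)^t\min\{1,wt\}$.

For zone $0$, $m_0=q_0u_0$, where $q_0=b\alpha/(1-\rho\alpha)$ and $1-q_0\asymp w/(b+w)$. Hence $u_0^2=v_0/(1-q_0^2)\asymp\nu/w$, and

$$y_0:=m_0+b(u_0-m_0)=\frac{bu_0}{1-\rho\alpha}\asymp\frac b{b+w}\sqrt{\frac\nu w}.$$

For the other zones, eqn. 7 becomes

$$\tilde m=X+\frac{(1-a)Y^2}{\tilde u+\tilde m},\qquad X=\frac{wy_0}a,\quad Y^2=\frac{b\tilde v}a\ge\tilde v.$$

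Since $\tilde u\ge\tilde m$, this gives $\tilde u\ge X$ and $\tilde u\ge Y/2$. In turn, $\tilde u\le\tilde m+\sqrt{\tilde v}\le X+3Y$. Thus $\tilde u\asymp X+Y\asymp\sqrt{\nu/a}\,\Gamma(w)$, and Theorem 2 applies. ■

Suppose now that $\theta\le\mu/L^2$, so that $b^2\le a$ and $b\le\frac14$. Three levels of coupling compare as follows.

| Coupling of the uncertain zone | $w$ | $\Gamma(w)$ |
|---|---|---|
| Strong | $1/4$ | between $1$ and $3$ |
| Nearly isolated | $\theta(L-\mu)$ | $(1+\sqrt{\kappa-1})/2$ |
| Weaker still | $\theta\mu$ | $1$ |

For quadratic objectives, the largest steady-state value of $n^2\varepsilon_i^2$ tends to $\nu\sum_t((1-a)^t-\alpha^t)^2$, which decreases as the links are weakened. For general convex objectives, weakening the links can instead raise the worst-case error of every other zone by a factor of order $\sqrt\kappa$. The uncertain zone retains its noise long enough to convert it into a displacement, and remains connected well enough to pass that displacement on.

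## 6. Conclusions and Future Works

Under Assumptions 1–3 and in dimension at least two, the equation $u^2=(Ku)^2+v$ determines the worst-case uncertainty of every agent on every fixed network, up to absolute constants. It shows that quadratic models can understate both the size and the range of the error, and can rank interaction matrices incorrectly.

Several questions are not settled here:

- the sharp law for scalar variables, where the upper bounds hold but the planar constructions do not apply;
- matching bounds for the gossip form on time-varying networks, and whether the factor $\sqrt J$ in Theorem 3 can be removed;
- agent-dependent smoothness constants, and nonsmooth objectives with $\sigma_j$ much larger than $G_j$;
- efficient minimization of $u$ over the interaction matrices of a given graph.
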